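# Counting Worlds in Non-normal Modal Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-normal modal description logics combine $\mathcal{ALC}$ with modal operators interpreted on neighbourhood frames. We determine how many worlds their smallest finite models need, for the eight logics of the classical cube and a fixed number of modalities, in terms of the number $s$ of distinct subformulas and subconcepts. On varying domains, the worst case is $\Theta(s)$ for $\mathbf E$, $\Theta(s^2)$ for $\mathbf M$, $2^{\Theta(s)}$ for $\mathbf C$, and $2^{\Theta(s^2)}$ for $\mathbf{MC}$. On constant domains, it is $\Theta(s^2)$ for $\mathbf E$ and $\Theta(s^3)$ for $\mathbf M$. For $\mathbf C$ and $\mathbf{MC}$, some formulas need infinitely many worlds on constant domains, and the worst case among the others is $2^{\Theta(s^2)}$. Adding $\mathbf N$ changes none of these orders. We then show that satisfiability within $k$ worlds, with $k$ in unary, is ExpTime-complete for $\mathbf{MC}$ and $\mathbf{MCN}$, and NExpTime-complete for the other six logics.

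## 1. Introduction

Operators for knowledge, ability or obligation are often expected to violate some laws of normal modal logic. Neighbourhood semantics makes three such laws optional: monotonicity ($\mathbf M$), agglomeration ($\mathbf C$) and necessitation ($\mathbf N$). Their combinations form the *classical cube*, whose weakest member is $\mathbf E$ [5]. In the propositional case, giving up $\mathbf C$ has a computational benefit: satisfiability is in NP, and polynomially many worlds suffice [13, 6].

Combinations of these logics with $\mathcal{ALC}$ have been studied by Dalmonte, Mazzullo and Ozaki. On constant domains, they reduce $\mathbf E$ and $\mathbf M$ to relational semantics [7]. On varying domains, they give tableau algorithms, from which they derive that polynomially many worlds suffice for $\mathbf E$, $\mathbf M$ and $\mathbf N$, and exponentially many for $\mathbf C$ [8, Corollary 5]. Later work with Troquard states such bounds for a larger family [9, Corollary 1].

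The polynomial bound is a strong statement, since one world can contain exponentially many objects, each with its own modal requirements. In fact, the count in [8] overlooks these objects, and the tableau can be forced to create exponentially many worlds (Example 1). Even the polynomial bound therefore needs a different argument.

In this paper, we ask how many worlds are really needed. Table 1 gives the answer, where $s$ is the number of distinct subformulas and subconcepts and the number of modalities is fixed. All lower bounds use a single modality.

| Logic | Varying domains | Constant domains |
|---|---|---|
| $\mathbf E$, $\mathbf N$ | $\Theta(s)$ | $\Theta(s^2)$ |
| $\mathbf M$, $\mathbf{MN}$ | $\Theta(s^2)$ | $\Theta(s^3)$ |
| $\mathbf C$, $\mathbf{CN}$ | $2^{\Theta(s)}$ | $2^{\Theta(s^2)}$ † |
| $\mathbf{MC}$, $\mathbf{MCN}$ | $2^{\Theta(s^2)}$ | $2^{\Theta(s^2)}$ † |

*Table 1. Worst-case number of worlds in a smallest model. Entries marked † range over formulas having a model with finitely many worlds, the others over all satisfiable formulas.*

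Thus the corollary of [8] is true, and its quadratic estimate has the right order for $\mathbf M$ but can be made linear for $\mathbf E$ and $\mathbf N$. A polynomial bound also holds on constant domains, at the unavoidable cost of one more factor $s$. Finally, we classify the complexity of satisfiability when a bound on the number of worlds is part of the input.

## 2. Preliminaries

We recall the language and semantics of [8], and then define the quantities to be estimated.

**Syntax.** Fix $n\geq1$. *Concepts* and *formulas*, jointly called *expressions*, are given by
$$C::=A\mid\neg C\mid C\sqcap C\mid\exists r.C\mid\Box_iC,\qquad \varphi::=C\sqsubseteq C\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_i\varphi,$$
where $A$ is a concept name, $r$ a role name and $1\le i\le n$. We use the usual abbreviations, including $\Diamond_i=\neg\Box_i\neg$, $\mathsf{true}=(\bot\sqsubseteq\top)$ and $\mathsf{false}=\neg\mathsf{true}$. The concept $\bot$ is built from a concept name used nowhere else. We write $\Box$ for $\Box_1$.

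The *size* of a formula is the number of its distinct subexpressions. Up to a constant factor and removal of double negations, this is the parameter $|\mathsf{Fg}(\varphi)|$ of [8].

**Semantics.** A *model* $\mathcal M$ has a non-empty set $W$ of worlds, functions $\mathcal N_i\colon W\to2^{2^W}$, and an $\mathcal{ALC}$ interpretation $\mathcal I_w$ with non-empty domain $\Delta_w$ for each $w\in W$. Put $\Delta=\bigcup_w\Delta_w$. Arbitrary models are said to have *varying domains*, and those with $\Delta_w=\Delta$ for all $w$ have *constant domains*. For $x\in\Delta$, the *truth sets* of concepts and formulas are
$$[\![C]\!]_x=\{w\mid x\in C^{\mathcal I_w}\},\qquad [\![\psi]\!]_x=\{w\mid\mathcal M,w\models\psi\}.$$
We omit $x$ when it is irrelevant. Non-modal constructors are evaluated in $\mathcal I_w$ as usual. Moreover, $x\in(\Box_iC)^{\mathcal I_w}$ iff $x\in\Delta_w$ and $[\![C]\!]_x\in\mathcal N_i(w)$, and $\mathcal M,w\models\Box_i\psi$ iff $[\![\psi]\!]\in\mathcal N_i(w)$. A model *of* $\varphi$ satisfies $\varphi$ at some world.

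We identify a logic of the cube with a set $L\subseteq\{\mathbf M,\mathbf C,\mathbf N\}$, writing $\mathbf E$ for the empty set. In an *$L$-model*, every $\mathcal N_i(w)$ is closed under supersets if $\mathbf M\in L$, is closed under binary intersections if $\mathbf C\in L$, and contains $W$ if $\mathbf N\in L$. Whenever we leave some $\mathcal N_i(w)$ unspecified, it is $2^W$.

**Number of worlds.** A model is *finite* if $W$ is. Let $\mathsf{var}_L(s)$ be the least $k$ such that every formula of size at most $s$ with a finite $L$-model has one with at most $k$ worlds. Define $\mathsf{con}_L(s)$ likewise, using only constant domain models. Hidden constants may depend on $n$.

**A counter.** The *address* of an element at a world is the word in $\{0,1\}^m$ recording its membership in concept names $A_1,\dots,A_m$. Let $K_0=\top$ and $K_l=K_{l-1}\sqcap A_l$, and let $A_l'$ be the exclusive disjunction of $A_l$ and $K_{l-1}$. The formula
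$$\mathsf{cnt}_m=(\top\sqsubseteq\exists r.\top)\wedge\bigwedge_{l=1}^m\big((A_l'\sqsubseteq\forall r.A_l)\wedge(\neg A_l'\sqsubseteq\forall r.\neg A_l)\big)$$
has size $O(m)$, and all $2^m$ addresses occur at any world satisfying it. It holds on the domain $\{0,1\}^m$ when each element is its own address and $r$ is incrementation modulo $2^m$. We use this interpretation in all models of $\mathsf{cnt}_m$ built below.

## 3. Models with Few Worlds

This section proves the upper bounds. We begin by explaining why we do not use the tableau.

**Example 1.** The formula $\mathsf{cnt}_m\wedge\Box\mathsf{true}\wedge(\top\sqsubseteq\Diamond G)$, with $G$ a new concept name, has a one-world $\mathbf M$-model. However, in a complete and clash-free completion set of the $\mathbf M$-tableau of [8], the initial label has at least $2^m$ variables. For each such variable $x$, the modal rule requires a label containing $G(x)$. Each label it creates contains this constraint for one variable only, so there are at least $2^m$ labels. The quadratic estimate in [8, Claim 1.2] counts pairs of subexpressions, whereas the rule applies to pairs of constraints, which also contain variables.

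Our constructions instead let one world serve many objects. Throughout the section, fix an $L$-model $\mathcal M$ and a world $w_\varphi$ satisfying $\varphi$. Let $\Sigma$ consist of the subexpressions of $\varphi$ and of $\Box_1\mathsf{true},\dots,\Box_n\mathsf{true}$. Put $s=|\Sigma|$, which exceeds the size of $\varphi$ by at most a constant.

For $w\in W$ and $x\in\Delta$, the *type* of $x$ at $w$ is
$$\mathsf{tp}_w(x)=\{\gamma\in\Sigma\mid w\in[\![\gamma]\!]_x\}.$$
The types *realised* at $w$ are those with $x\in\Delta_w$. Write $\alpha\star\beta$ for $\alpha\setminus\beta$ if $\mathbf M\in L$, and for the symmetric difference otherwise. For $k\ge1$, with $k=1$ unless $\mathbf C\in L$, the frame conditions give
$$\alpha_1,\dots,\alpha_k\in\mathcal N_i(w),\ \ \beta\notin\mathcal N_i(w)\quad\Longrightarrow\quad\Big(\bigcap_j\alpha_j\Big)\star\beta\neq\emptyset.\tag{1}$$

The following notions adapt quasimodels [10] to our purpose. Demands are a semantic counterpart of the modal rule of [8].

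**Definition 1.** A *view* $u$ over a world $w_u\in W$ has a domain $\Delta'_u$ and a map $f_u\colon\Delta'_u\to\Delta_{w_u}$ whose image contains an element of every type realised at $w_u$. We write $\mathsf{tp}_u(d)$ for $\mathsf{tp}_{w_u}(f_u(d))$.

A *sketch* is a family $U$ of views, each with a *rank* in $\mathbb N\cup\{\infty\}$. Let $U(u)$ be the set of views of rank at least $\mathrm{rank}(u)-1$, where $\infty-1=\infty$. Put
$$\langle C\rangle_d=\{u\in U\mid d\in\Delta'_u,\ C\in\mathsf{tp}_u(d)\},\qquad\langle\psi\rangle_d=\{u\in U\mid\mathcal M,w_u\models\psi\}.$$

A *demand* at a view $u$ of positive rank is a list $(\gamma_1,d_1),\dots,(\gamma_k,d_k);(\delta,e)$ with $d_j,e\in\Delta'_u$ such that, for some $i$,
$$\Box_i\gamma_j\in\mathsf{tp}_u(d_j)\ \text{ for all }j,\qquad\Box_i\delta\in\Sigma\setminus\mathsf{tp}_u(e).$$
Here $k\ge1$, and $k=1$ unless $\mathbf C\in L$. The demand is *met* by any view of $U(u)$ that lies in $\big(\bigcap_j\langle\gamma_j\rangle_{d_j}\big)\star\langle\delta\rangle_e$.

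For $x\in\Delta$, we say that a view $v$ *sends* $d$ to $x$ if either $f_v(d)=x$, or else $x\notin\Delta_{w_v}$ and $d\notin\Delta'_v$. In both cases,
$$v\in\langle\gamma\rangle_d\iff w_v\in[\![\gamma]\!]_x\qquad\text{for all }\gamma\in\Sigma.\tag{2}$$

**Lemma 1.** *Suppose that all demands of a sketch $U$ are met, and that $U$ has a view over $w_\varphi$ of rank at least $s$. Then $\varphi$ has an $L$-model with set of worlds $U$ and domains $\Delta'_u$.*

*Proof.* At $u$, interpret $A$ as $f_u^{-1}(A^{\mathcal I_{w_u}})$. Let $r$ relate $d$ to $e$ iff, at $w_u$, the element $f_u(d)$ has an $r$-successor of type $\mathsf{tp}_u(e)$.

If $u$ has rank $0$, put $\mathcal N'_i(u)=2^U$. Otherwise, let $\mathcal G_i(u)$ consist of the sets $U(u)\cap\bigcap_{j=1}^k\langle\gamma_j\rangle_{d_j}$, where $d_j\in\Delta'_u$, $\Box_i\gamma_j\in\mathsf{tp}_u(d_j)$, and $k$ is as in Definition 1. Put $\alpha\in\mathcal N'_i(u)$ iff $\alpha\cap U(u)$ includes (if $\mathbf M\in L$) or equals (if $\mathbf M\notin L$) a member of $\mathcal G_i(u)$.

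The conditions for $\mathbf M$ and $\mathbf C$ hold by construction when required. If $\mathbf N\in L$, every type contains $\Box_i\mathsf{true}$, so $U(u)\in\mathcal G_i(u)$ and $U\in\mathcal N'_i(u)$.

We show by induction on $\gamma\in\Sigma$ that the new truth set $[\![\gamma]\!]'_d$ agrees with $\langle\gamma\rangle_d$ at every $u$ whose rank is at least the modal depth of $\gamma$. We may assume $d\in\Delta'_u$: for formulas $d$ is irrelevant, and for concepts both sets omit $u$ otherwise. Concept names and Boolean connectives are immediate. The cases of $\exists r.C$ and $C\sqsubseteq D$ follow because $f_u$ reaches every type realised at $w_u$.

Let $\gamma=\Box_i\delta$. By the inductive hypothesis, $[\![\delta]\!]'_d\cap U(u)=\langle\delta\rangle_d\cap U(u)$. If $\Box_i\delta\in\mathsf{tp}_u(d)$, this set is in $\mathcal G_i(u)$, so $[\![\delta]\!]'_d\in\mathcal N'_i(u)$. If $\Box_i\delta\notin\mathsf{tp}_u(d)$, then $[\![\delta]\!]'_d\in\mathcal N'_i(u)$ would give a demand that is not met.

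Since $\varphi$ has modal depth at most $s$, it holds at the given view over $w_\varphi$. ∎

We first treat the logics without agglomeration.

**Theorem 1 (Polynomial upper bounds).** *Let $\mathbf C\notin L$. If $\varphi$ has an $L$-model, it has one with $O(s^2)$ worlds, and with $O(s)$ worlds if $\mathbf M\notin L$. If $\varphi$ has a constant domain $L$-model, it has such a model with $O(s^3)$ worlds, and with $O(s^2)$ worlds if $\mathbf M\notin L$.*

*Proof.* Let $\Omega=\{0,1\}^h$ with $h\ge s+2$. In this proof $h=s+2$, but a larger value will be used later. The four *blocks* of $\Omega$ are obtained by fixing the first two bits, and the $2h$ *cuts* by fixing any one bit.

For all $d,e\in\Omega$, some block contains neither. If $d\ne e$, some cut contains $d$ but not $e$; that is, the cuts form a completely separating system [12].

Given $w\in W$, $x,y\in\Delta$, a block $B$ and a cut $X$, let $[w,B,X,x,y]$ be a view over $w$ that

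- sends the elements of $X\setminus B$ to $x$;
- sends the elements of $\Omega\setminus(X\cup B)$ to $y$;
- maps $B$ into $\Delta_w$, giving each realised type to at least $2^{h-2-s}$ elements.

We write $[w,B,x]$ when $x=y$. The view $[w,B,X,x,-]$ is defined in the same way, except that $\Omega\setminus(X\cup B)$ is omitted from its domain. All ranks are $\infty$, and we start with one *root view* $[w_\varphi,B,x]$.

For $\gamma\in\Sigma$, let $\gamma^\#=\{(w,x)\mid w\in[\![\gamma]\!]_x\}$. Choose $\Pi\subseteq W\times\Delta$ intersecting every non-empty set $\gamma^\#\star\delta^\#$, for $\gamma,\delta\in\Sigma$. Clearly $s^2$ points suffice. If $\mathbf M\notin L$, then $s-1$ suffice (cf. [2]): adding a point that separates two sets not yet separated strictly refines the partition of $\Sigma$ by traces on $\Pi$. Add the *diagonal views* $[w,B,x]$, for all $(w,x)\in\Pi$ and all blocks $B$.

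**Claim 1.1.** *A demand $(\gamma,d);(\delta,e)$ is met by a diagonal view, unless $\gamma^\#\star\delta^\#=\emptyset$, $d\neq e$, and both $\gamma$ and $\delta$ are concepts.*

*Proof of Claim.* If $\gamma^\#\star\delta^\#\neq\emptyset$, take $(w,x)\in\Pi$ in this set and a block $B$ avoiding $d$ and $e$. By (2), the view $[w,B,x]$ meets the demand. If $d=e$, or one of $\gamma,\delta$ is a formula, then (1) gives a single $x$ with $[\![\gamma]\!]_x\star[\![\delta]\!]_x\ne\emptyset$, so that $\gamma^\#\star\delta^\#\neq\emptyset$. ∎

For the remaining demands, we distinguish four cases.

*Constant domains, $\mathbf M\in L$.* For each pair $\gamma,\delta\in\Sigma$, fix, if possible, $w,x,y$ with $w\in[\![\gamma]\!]_x\setminus[\![\delta]\!]_y$. Add the *cut views* $[w,B,X,x,y]$ for all $B$ and $X$. By (1), such a triple exists for every demand $(\gamma,d);(\delta,e)$. If $d\neq e$, the demand is met by choosing $B$ avoiding both and $X$ containing only $d$. This adds at most $8hs^2$ views, and every view has domain $\Omega$.

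*Constant domains, $\mathbf M\notin L$.* Add cut views only for the pairs $\gamma,\gamma$, hence at most $8hs$ views. A remaining demand has $\gamma^\#=\delta^\#$, so $\langle\delta\rangle_e=\langle\gamma\rangle_e$. By (1), two elements have different truth sets for $\gamma$. Hence a triple was fixed for $\gamma,\gamma$, and we conclude as before.

*Varying domains, $\mathbf M\in L$.* For each concept $\gamma\in\Sigma$ with $\gamma^\#\ne\emptyset$, fix $(w,x)\in\gamma^\#$ and add $[w,B,X,x,-]$ for all $B$ and $X$. These are at most $8hs$ views. A remaining demand has $\gamma^\#\neq\emptyset$ by (1). With $B$ and $X$ chosen as above, the view puts $d$ in $\gamma$ and omits $e$. As $\delta$ is a concept, it meets the demand.

*Varying domains, $\mathbf M\notin L$.* Regard an element of $\Omega$ as a pair $(B',t)$, with $B'$ a block and $t\subseteq\Sigma$. We change how every view, including the root and diagonal views, treats its own block $B$. It maps $(B,t)$ to an element of type $t$ if that type is realised, and omits $(B,t)$ otherwise.

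Add the views of the previous case, but for each $\gamma$ use only the following cuts: the four that fix one of the first two bits, and the cuts $\{(B',t)\mid\Box_i\gamma\in t\}$ with $\Box_i\gamma\in\Sigma$. This gives $O(s)$ views.

Consider a remaining demand $(\gamma,d);(\delta,e)$ at $u$, with index $i$. As $\gamma^\#=\delta^\#$, this set is non-empty by (1), and $(\Box_i\gamma)^\#=(\Box_i\delta)^\#$. Thus $\Box_i\gamma\in\mathsf{tp}_u(d)\setminus\mathsf{tp}_u(e)$. It suffices to find a permitted cut containing $d$ but not $e$.

If $d$ and $e$ lie in different blocks, one of the first four cuts works. Otherwise their common block is the block of $u$, because $f_u$ is constant outside that block. Their second components are then their types, and the cut for $\Box_i\gamma$ works.

In each case, Lemma 1 gives the required model. ∎

With agglomeration, a demand can involve many objects at once, and we use finite ranks.

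**Theorem 2 (Exponential upper bounds).** *Let $\mathbf C\in L$. If $\varphi$ has an $L$-model, it has one with $2^{O(s^2)}$ worlds, and with $2^{O(s)}$ worlds if $\mathbf M\notin L$. If $\varphi$ has a finite constant domain $L$-model, it has such a model with $2^{O(s^2)}$ worlds.*

*Proof.* We build disjoint layers $V_0,\dots,V_s$ of views. Those in $V_l$ have rank $s-l$, and their demands will be met in $V_{l+1}$. The layer $V_0$ consists of one view over $w_\varphi$.

*Varying domains.* Take disjoint sets $R_0,\dots,R_s$ of $2^s$ elements each. A view in $V_l$ will have its domain inside $\Omega_l=R_0\cup\dots\cup R_l$, and will use $R_l$ to reach all realised types. So we only specify its behaviour on $\Omega_{l-1}$.

The *continuation* of $u\in V_l$ at $w$ is the view over $w$ that sends each $d\in\Delta'_u$ to $f_u(d)$ and omits the rest of $\Omega_l$. Let $\alpha_i(u)$ be the intersection of the sets $[\![\gamma]\!]_{f_u(d)}$ with $d\in\Delta'_u$ and $\Box_i\gamma\in\mathsf{tp}_u(d)$. If there are no such sets, $u$ has no demands with index $i$, and we ignore that index. Otherwise $\alpha_i(u)\in\mathcal N_i(w_u)$, since the intersection is finite.

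Suppose $\mathbf M\in L$. For each $u\in V_l$, $e\in\Delta'_u$ and $\Box_i\delta\in\Sigma\setminus\mathsf{tp}_u(e)$, use (1) to choose $w\in\alpha_i(u)\setminus[\![\delta]\!]_{f_u(e)}$. Put the continuation of $u$ at $w$ in $V_{l+1}$. By (2), all demands are met. Since $|V_{l+1}|\le s(s+1)2^s|V_l|$, there are $2^{O(s^2)}$ views.

Suppose $\mathbf M\notin L$. Put the following in $V_{l+1}$:

- (a) for each $u\in V_l$ and each $i$ with $\alpha_i(u)\neq\emptyset$, the continuation of $u$ at one world of $\alpha_i(u)$;
- (b) for each set $t$ of the form $\mathsf{tp}_w(x)$, with one such pair $(w,x)\in W\times\Delta$ fixed, and for each $e\in\Omega_l$, a view over $w$ that sends $e$ to $x$ and omits the rest of $\Omega_l$.

Then $|V_{l+1}|\le n|V_l|+(s+1)4^s$, which gives $2^{O(s)}$ views. Consider a demand $(\gamma_1,d_1),\dots,(\gamma_k,d_k);(\delta,e)$ at $u$ with index $i$, and put $x=f_u(e)$.

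- If $[\![\delta]\!]_x=\emptyset$, then $\emptyset\notin\mathcal N_i(w_u)$. So $\alpha_i(u)\ne\emptyset$, and a view from (a) meets the demand.
- If there is $w\in[\![\delta]\!]_x$, and some $\gamma_j$ is a concept with $d_j\ne e$, then the view from (b) for $\mathsf{tp}_w(x)$ and $e$ lies in $\langle\delta\rangle_e\setminus\langle\gamma_j\rangle_{d_j}$.
- Otherwise, we may replace every $d_j$ by $e$. By (1), there is $w\in\big(\bigcap_j[\![\gamma_j]\!]_x\big)\star[\![\delta]\!]_x$, and the view from (b) for $\mathsf{tp}_w(x)$ and $e$ meets the demand.

*Constant domains, with $W$ finite.* All views have domain $\Omega=\{0,1\}^h$, where $h=(s+1)s+s+2$. We maintain the invariant that a view of rank $\rho$ gives each realised type to at least $2^{(s+1)\rho}$ elements.

Let $V_0$ consist of a root view. Put in every later layer a copy of the diagonal and cut views from the first case of Theorem 1, reading $\star$ as set difference. These $O(hs^2)$ *basic* views satisfy the invariant. Their construction uses no frame condition and ensures that
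$$\text{if }[\![\gamma]\!]_x\not\subseteq[\![\delta]\!]_y,\text{ and }d\ne e\text{ or }x=y,\text{ then a basic view lies in }\langle\gamma\rangle_d\setminus\langle\delta\rangle_e.\tag{3}$$

Let $u\in V_l$ have rank $\rho>0$, and put $\mu=2^{(s+1)(\rho-1)}$. Fix a representative in $\Delta$ of each type realised at $w_u$, and let $g(d)$ be the representative of $\mathsf{tp}_u(d)$. Split $\Omega$ into two parts, each with at least $2^s\mu$ elements of every such type.

For each representative $x$ and each $\Box_i\delta\in\Sigma\setminus\mathsf{tp}_{w_u}(x)$, let
$$\mathcal F=\begin{cases}\mathcal N_i(w_u)&\text{if }\mathbf M\in L,\\ \{\alpha\in\mathcal N_i(w_u)\mid[\![\delta]\!]_x\subseteq\alpha\}&\text{otherwise.}\end{cases}$$
This family is finite. If it is non-empty, (1) gives $w\in\bigcap\mathcal F\setminus[\![\delta]\!]_x$, and for each of the two parts $H$ we add to $V_{l+1}$ the following view $v$ over $w$.

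For each type realised at $w$, choose an element $y$ of that type, and send to $y$ exactly $\mu$ previously unused elements $d\in H$ with $\mathsf{tp}_u(d)=\mathsf{tp}_{w_u}(y)$. There are enough of these, as at most $2^s$ types are treated. Send every other $d\in\Omega$ to $g(d)$. The invariant holds for $v$, and $f_v(d)$ and $f_u(d)$ always have the same type at $w_u$.

Consider a demand $(\gamma_1,d_1),\dots,(\gamma_k,d_k);(\delta,e)$ at $u$ with index $i$, and take $\mathcal F$ for $x=g(e)$ and $\Box_i\delta$. If $\mathcal F\ne\emptyset$, let $v$ be the associated view with $e\notin H$, and put $y_j=f_v(d_j)$. Otherwise put $y_j=g(d_j)$. Either way, $[\![\gamma_j]\!]_{y_j}\in\mathcal N_i(w_u)$, and $y_j=x$ whenever $d_j=e$.

If all these sets are in $\mathcal F$, then $v$ meets the demand. If not, then $\mathbf M\notin L$ and $[\![\delta]\!]_x\not\subseteq[\![\gamma_j]\!]_{y_j}$ for some $j$. By (3), a basic view lies in $\langle\delta\rangle_e\setminus\langle\gamma_j\rangle_{d_j}$ and meets the demand.

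Finally, $|V_{l+1}|\le2s2^s|V_l|+O(hs^2)$, so there are $2^{O(s^2)}$ views. Lemma 1 concludes all three constructions. ∎

## 4. Formulas That Require Many Worlds

We now prove matching lower bounds. For each entry of Table 1, we give formulas of size $O(m)$, for $m\ge2$, that have a finite model for the logic with $\mathbf N$, while all their models for the logic without $\mathbf N$ are large. This covers both logics of the row. Only $\Box$ is used, and we write $\mathcal N$ for $\mathcal N_1$.

A *letter* is a formula $\top\sqsubseteq A$, with a separate concept name for each letter. The *exclusive versions* of letters $p_1,\dots,p_m$ are the formulas $p_j\wedge\neg(p_1\vee\dots\vee p_{j-1})$. They are pairwise incompatible and have $O(m)$ subexpressions altogether. Exclusive versions of concept names are defined likewise.

On constant domains, we also need concepts that describe only the current world. Designate some concept names as *flags*. A constant domain model is *flagged* if, at every world, each flag denotes either $\emptyset$ or $\Delta$. Flags can be eliminated in the spirit of the replacement of variables by variable-free formulas in [4].

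**Lemma 2.** *Let $L\in\{\mathbf E,\mathbf M\}$, and let $\varphi$ be a formula of size $s$ whose only modality is $\Box$, applied only to concepts. There is a formula $\varphi^*$ of size $O(s)$ such that:*

1. *if $\varphi$ has a finite flagged $L$-model, then $\varphi^*$ has a finite constant domain $(L\cup\{\mathbf N\})$-model;*
2. *if $\varphi^*$ has a constant domain $L$-model, then $\varphi$ has a flagged $L$-model with the same worlds.*

*Proof.* Let $F_1,\dots,F_p$ be the flags of $\varphi$, adding a dummy one if there are none. Put $Z_0=\Box\bot$, $Z_{k+1}=\Box Z_k\sqcap\neg Z_0$ for $0\le k\le p$, and $Z=Z_0\sqcup\dots\sqcup Z_{p+1}$. Define
$$F_k^*=\Box(Z_0\sqcup Z_{k+1}),\qquad(\Box C)^*=\Box\big((C^*\sqcap\neg Z)\sqcup Z_0\sqcup Z_1\big).$$
The translation fixes other concept names and commutes with the other constructors.

*Point 1.* Add worlds $z_0,\dots,z_{p+1}$ with the same domain, obtaining $W^*$. Put $\mathcal N^*(z_0)=2^{W^*}$ and $\mathcal N^*(z_{k+1})=\{\alpha\mid z_k\in\alpha\}$. For $w\in W$, let $\mathcal N^*(w)$ consist of $W^*$, the sets $\alpha\cup\{z_0,z_1\}$ with $\alpha\in\mathcal N(w)$, and the sets $\{z_0,z_{k+1}\}$ with $F_k$ true at $w$. Close it under supersets if $L=\mathbf M$.

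All neighbourhoods of old worlds have at least two members, so induction gives $[\![Z_k]\!]=\{z_k\}$. For $w\in W$ and $\beta\subseteq W$, we have $\beta\cup\{z_0,z_1\}\in\mathcal N^*(w)$ iff $\beta\in\mathcal N(w)$. Also, $\{z_0,z_{k+1}\}\in\mathcal N^*(w)$ iff $F_k$ is true at $w$, for $k\geq1$. Hence, at old worlds, each $C^*$ has the original extension of $C$.

*Point 2.* On a constant domain, the truth sets of $Z_k$ and $F_k^*$ do not depend on the element. Reinterpret $F_k$ as $F_k^*$, and replace $\mathcal N(w)$ by
$$\{\alpha\mid(\alpha\setminus[\![Z]\!])\cup[\![Z_0\sqcup Z_1]\!]\in\mathcal N(w)\}.$$
This preserves closure under supersets. By induction, each $C$ now has the former extension of $C^*$. ∎

**Theorem 3 (Polynomial lower bounds).** *For $L\in\{\mathbf E,\mathbf N\}$, we have $\mathsf{var}_L(s)=\Omega(s)$ and $\mathsf{con}_L(s)=\Omega(s^2)$. For $L\in\{\mathbf M,\mathbf{MN}\}$, we have $\mathsf{var}_L(s)=\Omega(s^2)$ and $\mathsf{con}_L(s)=\Omega(s^3)$.*

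*Proof.* *Varying domains.* Let $p_1,\dots,p_m$ and $q_1,\dots,q_m$ be the exclusive versions of two disjoint lists of letters.

The formula $\Box\mathsf{false}\wedge\bigwedge_j\neg\Box p_j$ forces each $[\![p_j]\!]$ to be non-empty, and so needs $m$ worlds. It has an $\mathbf N$-model with one world for each $p_j$ and $\mathcal N(w)=\{\emptyset,W\}$.

In an $\mathbf M$-model, $\bigwedge_j(\Box p_j\wedge\Diamond q_j)$ forces each $[\![p_j\wedge q_l]\!]$ to be non-empty, and so needs $m^2$ worlds. It has an $\mathbf{MN}$-model on an $m\times m$ array, with $p_j$ true in row $j$, $q_l$ true in column $l$, and the supersets of rows as neighbourhoods.

*Constant domains.* By Lemma 2, it suffices to work with flagged models. Let $a_1,\dots,a_m$ and $b_1,\dots,b_m$ be the exclusive versions of two disjoint lists of flags, and let $G$ be a concept name. Both models built below have domain $\{0,1\}^m$ and satisfy the formula at a root $w_0$, where all flags are false. We write $d_k$ for the $k$-th bit of $d$.

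For $\mathbf E$, put $G_0=G$ and $G_j=b_j\sqcap\Box G_{j-1}$, and take
$$\mathsf{cnt}_m\wedge\bigwedge_{k=1}^m\big(A_k\equiv\Box(a_k\sqcap G_m)\big).$$
At a world satisfying this formula, choose $2^m$ elements with distinct addresses. Any two have different truth sets for some $a_k\sqcap G_m$, hence for $G_m$.

In a flagged model, $[\![G_{j-1}]\!]_d$ determines $[\![G_j]\!]_d$. The chosen elements therefore have pairwise different truth sets for every $G_j$. For $j\geq1$, these are $2^m$ subsets of $[\![b_j]\!]$, which must have at least $m$ worlds. The sets $[\![b_j]\!]$ are disjoint, so there are at least $m^2$ worlds.

For a model, take $w_0$ and the pairs $(k,j)$ with $1\le k\le m$ and $0\le j\le m$. At $(k,j)$, make $a_k$ true, and also $b_j$ if $j\ge1$. Put $[\![G]\!]_d=\{(k,0)\mid d_k=1\}$ and $\mathcal N(k,j)=\{\alpha\mid(k,j-1)\in\alpha\}$ for $j\ge1$. Then $[\![G_j]\!]_d=\{(k,j)\mid d_k=1\}$. The formula holds at $w_0$ if $\mathcal N(w_0)$ consists of all non-empty sets.

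For $\mathbf M$, let $P$ be the conjunction of the concepts $\Box(a_j\sqcap G)$, and $Q$ that of the concepts $\Diamond(b_j\sqcap\neg G)$, for $1\le j\le m$. Put $P_k=a_k\sqcap(\neg b_k\sqcup P)$ and $Q_k=b_k\sqcap(\neg a_k\sqcup Q)$, and take
$$\mathsf{cnt}_m\wedge\bigwedge_{k=1}^m\big((A_k\sqsubseteq\Box P_k)\wedge(\neg A_k\sqsubseteq\Diamond Q_k)\big).$$
Again choose $2^m$ elements with distinct addresses. Any two can be named $d,e$ so that $d$ is in some $A_k$ and $e$ is not. By monotonicity, some world lies in $[\![P_k]\!]_d\cap[\![Q_k]\!]_e$. Both $a_k$ and $b_k$ hold there, so $d$ is in $P$ and $e$ is in $Q$.

Applying monotonicity at that world, we find for all $j,l$ a world in $[\![a_j\sqcap b_l]\!]$ where $d$ is in $G$ and $e$ is not. Thus the $2^m$ sets $[\![G]\!]_d$ have pairwise different traces on each of the $m^2$ disjoint sets $[\![a_j\sqcap b_l]\!]$. Each of the latter has at least $m$ worlds, giving at least $m^3$ in total.

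For a model, take $w_0$ and the triples $(j,l,X)$ with $1\le j,l\le m$ and $X\subseteq\{0,1\}^m$. At $(j,l,X)$, make $a_j$ and $b_l$ true and interpret $G$ as $X$. Its neighbourhoods are the supersets of the sets $[\![a_k\sqcap G]\!]_d$ with $k\le m$ and $d\in X$.

At this world, each $d\in X$ is in $P$. Each $e\notin X$ is in $Q$, since $(k,k',\{d\})\in[\![a_k\sqcap G]\!]_d\cap[\![b_{k'}\sqcap\neg G]\!]_e$ for all $d\in X$ and all $k,k'$.

Let $\mathcal N(w_0)$ consist of the supersets of the sets $[\![P_k]\!]_d$ with $d_k=1$. These sets do not depend on $\mathcal N(w_0)$. If $d_k=1$ and $e_l=0$, then $(k,l,\{d\})\in[\![P_k]\!]_d\cap[\![Q_l]\!]_e$. Indeed, for $k\ne l$ this follows from the flags, and for $k=l$ it follows from $d\ne e$. So the formula holds at $w_0$. ∎

The exponential bounds use tree-generating formulas in the style of Ladner [11]. Without monotonicity, we need substitutes for the usual box and diamond.

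**Theorem 4 (Exponential lower bounds).** *Let $\mathbf C\in L$. Then $\mathsf{var}_L(s)=2^{\Omega(s)}$ and $\mathsf{con}_L(s)=2^{\Omega(s^2)}$. If also $\mathbf M\in L$, then $\mathsf{var}_L(s)=2^{\Omega(s^2)}$.*

*Proof.* Let $\mathsf{aux}=\neg\Box\mathsf{false}$, and define
$$\blacksquare\psi=\Box(\mathsf{aux}\vee\psi),\qquad\blacklozenge\psi=\Box\psi\wedge\neg\Box(\mathsf{aux}\wedge\psi).$$
Define $\blacksquare C$ and $\blacklozenge C$ analogously from the concept $\neg\Box\bot$. On constant domains, this concept has the same truth set as $\mathsf{aux}$.

**Claim 4.1.** *In a $\mathbf C$-model, let $w\in[\![\blacklozenge\delta]\!]_y$ and $w\in[\![\blacksquare\gamma_j]\!]_{x_j}$ for $1\le j\le k$. If these expressions are all formulas, or the domain is constant, then $[\![\delta]\!]_y\cap\bigcap_j[\![\gamma_j]\!]_{x_j}\neq\emptyset$.*

*Proof of Claim.* The set $\alpha=[\![\delta]\!]_y\cap\bigcap_j([\![\mathsf{aux}]\!]\cup[\![\gamma_j]\!]_{x_j})$ is in $\mathcal N(w)$. Its subset $\alpha\cap[\![\mathsf{aux}]\!]=[\![\delta]\!]_y\cap[\![\mathsf{aux}]\!]$ is not. So $\alpha$ has a member outside $[\![\mathsf{aux}]\!]$, which is as required. ∎

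For a finite alphabet $\Gamma$, let $\mathfrak T_\Gamma$ be the frame whose worlds are the words over $\Gamma$ of length at most $m$, together with a world $z_c$ for each $c\in\Gamma$. Put $\mathcal N(z_c)=\{W\}$, put $\mathcal N(\sigma)=2^W$ for $|\sigma|=m$, and put
$$\mathcal N(\sigma)=\{\alpha\mid\text{for all }c\in\Gamma,\ z_c\in\alpha\text{ implies }\sigma c\in\alpha\}\qquad\text{for }|\sigma|<m.$$
This frame satisfies the conditions for $\mathbf{CN}$, and $\mathsf{aux}$ holds exactly at the worlds $z_c$. With a constant domain, $\blacksquare\gamma$ holds at a word $\sigma$ of length less than $m$ iff $\gamma$ holds at all its children $\sigma c$.

*The bound $2^m$.* Take letters $p_1,\dots,p_m$. Put $\kappa_0=\theta_m=\mathsf{true}$ and
$$\begin{aligned}\kappa_j&=\kappa_{j-1}\wedge(p_j\to\blacksquare p_j)\wedge(\neg p_j\to\blacksquare\neg p_j)&&(j\ge1),\\ \theta_j&=\kappa_j\wedge\blacklozenge p_{j+1}\wedge\blacklozenge\neg p_{j+1}\wedge\blacksquare\theta_{j+1}&&(j<m).\end{aligned}$$
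The formula $\theta_0$ has size $O(m)$. By Claim 4.1 and induction on $j$, in any $\mathbf C$-model of $\theta_0$ every valuation of $p_1,\dots,p_j$ occurs at a world satisfying $\theta_j$. So there are at least $2^m$ worlds.

For a model, use $\mathfrak T_{\{0,1\}}$, with $p_j$ true exactly at $z_1$ and at the words whose $j$-th symbol is $1$. Then $\theta_j$ holds at all words of length $j$.

*The bound $2^{m^2}$ on constant domains.* Take concept names $S,S_1,\dots,S_m$, and put
$$\mathsf{keep}(A)=(A\sqsubseteq\blacksquare A)\wedge(\neg A\sqsubseteq\blacksquare\neg A),\qquad\mathsf{one}=\bigwedge_{l=1}^m\big((S\sqsubseteq A_l)\vee(S\sqsubseteq\neg A_l)\big).$$
Redefine $\kappa_0=\bigwedge_l\mathsf{keep}(A_l)$, $\kappa_j=\kappa_{j-1}\wedge\mathsf{keep}(S_j)$, $\theta_m=\mathsf{true}$, and
$$\theta_j=\kappa_j\wedge(\top\sqsubseteq\blacklozenge S)\wedge\blacksquare\big(\theta_{j+1}\wedge\mathsf{one}\wedge(S_{j+1}\equiv S)\big)\qquad(j<m).$$
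The formula $\mathsf{cnt}_m\wedge\theta_0$ has size $O(m)$. In a constant domain $\mathbf C$-model, choose at a world satisfying it an element $d_c$ of address $c$, for each $c\in\Gamma=\{0,1\}^m$.

We show that, for every word $c_1\dots c_j$ over $\Gamma$ with $j\le m$, there is a world satisfying $\theta_j$ at which each $d_c$ exists, has address $c$, and belongs to $S_l$ iff $c=c_l$, for all $l\le j$.

The case $j=0$ is clear. For the inductive step, apply Claim 4.1 with $\delta=S$ and $y=d_{c_{j+1}}$. As boxed expressions, use the last conjunct of $\theta_j$ and the literals that $\kappa_j$ provides for the finitely many $d_c$. At the resulting world, these elements keep their addresses and their membership in $S_1,\dots,S_j$. The element $d_{c_{j+1}}$ is in $S$, which coincides with $S_{j+1}$, and by $\mathsf{one}$ no other $d_c$ is. This completes the induction.

Different words of length $m$ give different worlds, so there are at least $2^{m^2}$ worlds.

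For a model, use $\mathfrak T_\Gamma$ with domain $\Gamma$, each element being its own address everywhere. At $c_1\dots c_j$, interpret $S_l$ as $\{c_l\}$ for $l\le j$, and $S$ as $\{c_j\}$ if $j\ge1$. At $z_c$, interpret $S$ as $\{c\}$. All other extensions of these names are empty. For $|\sigma|<m$, we have $[\![S]\!]_c\in\mathcal N(\sigma)$ and $\{z_c\}\notin\mathcal N(\sigma)$, so $\top\sqsubseteq\blacklozenge S$ holds at $\sigma$. Hence $\theta_j$ holds at all words of length $j$.

*The bound $2^{m^2}$ on varying domains, for $\mathbf M\in L$.* Use the same formula, with $\Box,\Diamond$ in place of $\blacksquare,\blacklozenge$. In the inductive step, the intersection $\alpha$ of the truth sets of the boxed expressions is a neighbourhood, while $[\![\neg S]\!]_y$ is not. By monotonicity, there is a world in $\alpha\setminus[\![\neg S]\!]_y$. Every $d_c$ exists there, since it belongs to $A_1$ or to $\neg A_1$. In particular $y$ is in $S$, and the argument continues as before.

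For an $\mathbf{MCN}$-model, delete the worlds $z_c$ from the last model, and let $\mathcal N(\sigma)$ consist of the sets containing all children of $\sigma$. ∎

Together, the two sections give the classification.

**Theorem 5.** *The functions $\mathsf{var}_L$ and $\mathsf{con}_L$ have the orders of growth in Table 1. Every formula with an $L$-model has a finite one. The same holds for constant domain models iff $\mathbf C\notin L$.*

*Proof.* By Theorems 1–4, only the failure of the finite model property remains. We use the known failure of the Barcan formula on filter frames [1]. Consider
$$(\top\sqsubseteq\Box A)\wedge\neg\Box(\top\sqsubseteq A).$$
On a constant domain, $[\![\top\sqsubseteq A]\!]=\bigcap_{d}[\![A]\!]_d$. If $W$ is finite, only finitely many distinct sets occur in this intersection, so the formula has no finite constant domain $\mathbf C$-model. It holds in the $\mathbf{MCN}$-model with $W=\Delta=\mathbb N$, $A^{\mathcal I_w}=\mathbb N\setminus\{w\}$, and the cofinite sets as neighbourhoods. ∎

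## 5. Reasoning with a Bounded Number of Worlds

We finally consider individual formulas rather than the worst case. The *world-bounded satisfiability problem* for $L$ asks, given $\varphi$ and a number $k$ in unary, whether $\varphi$ has an $L$-model with at most $k$ worlds.

**Theorem 6.** *On both varying and constant domains, world-bounded satisfiability is ExpTime-complete for $\mathbf{MC}$ and $\mathbf{MCN}$, and NExpTime-complete for the other six logics of the cube.*

*Proof.* *Membership in NExpTime.* Given a model with at most $k$ worlds, keep one element $x$ for each occurring vector $(\mathsf{tp}_w(x))_{w\in W}$. The inclusion maps give a sketch with one view of rank $\infty$ over each world, whose demands are met by (1). Lemma 1 yields a model with the same number of worlds and at most $2^{sk}$ elements, and constant domains are preserved. Such a model can be guessed and checked in exponential time.

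*The logics $\mathbf{MC}$ and $\mathbf{MCN}$.* On a finite set of worlds, each $\mathcal N_i(w)$ is either empty or the family of supersets of one set $R_i(w)$. We can therefore enumerate all $L$-frames with at most $k$ worlds in exponential time.

For a fixed frame, introduce role names $r_w$, concept names $E_w$ for the domains, and a concept name $C_w$ for each subconcept $C$ and world $w$. Require
$$\begin{gathered}A_w\sqsubseteq E_w,\qquad(\neg C)_w\equiv E_w\sqcap\neg C_w,\\ (C\sqcap D)_w\equiv C_w\sqcap D_w,\qquad(\exists r.C)_w\equiv E_w\sqcap\exists r_w.C_w.\end{gathered}$$
Define $(\Box_iC)_w$ as $\bot$ if $\mathcal N_i(w)=\emptyset$, and otherwise as the conjunction of $E_w$ and all $C_v$ with $v\in R_i(w)$. Define letters $\psi_w$ for subformulas by the corresponding Boolean equivalences, with $(C\sqsubseteq D)_w\leftrightarrow(C_w\sqsubseteq D_w)$. Finally, require $\bigvee_w\varphi_w$ and each $\neg(E_w\sqsubseteq\bot)$, adding $\top\sqsubseteq E_w$ for constant domains.

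The result is an $\mathcal{ALC}$ formula of polynomial size, satisfiable iff $\varphi$ has a model on that frame. Satisfiability of $\mathcal{ALC}$ formulas is ExpTime-complete [10]. This gives the upper bound and, with $k=1$, the lower bound.

*NExpTime-hardness.* We use the following NExpTime-complete problem [3, Section 6.1]. Given a finite set $T$ of tiles, horizontal and vertical compatibility relations, and a word in $T^m$, decide whether the $2^m\times2^m$ torus has a compatible tiling whose first row begins with that word.

Let $J$ be the disjoint union of $\{0\}$, $T$ and $\{1,\dots,2m\}\times\{0,1\}$, and put $k=|J|$. Take concept names $G$ and $F_j$ for $j\in J$. Let $F$ be the disjunction of all $F_{(l,b)}$, and define
$$\chi_j=(\top\sqsubseteq F_j)\wedge\bigwedge_{j'\ne j}(F_{j'}\sqsubseteq\bot),\qquad D_j=\Box(F_0\sqcup(F_j\sqcap G)),\qquad Y_t=\Box(G\sqcap(F_t\sqcup F)).$$
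Let $\varphi$ be the conjunction of:

1. $\chi_0\wedge\neg\Box\chi_0\wedge\bigwedge_{j\ne0}\Box(\chi_0\vee\chi_j)$;
2. $A_l\equiv D_{(l,1)}$ and $\neg A_l\equiv D_{(l,0)}$ for $l\le2m$, and $\top\sqsubseteq D_t$ for $t\in T$;
3. counter axioms, reading $A_1,\dots,A_{2m}$ as a position on the torus, which say that every element has successors along two roles, and that each role increments its own coordinate and preserves the other;
4. inclusions saying that every element is in exactly one $Y_t$, and that these tiles respect the initial word and, along the two roles, the compatibility relations.

Suppose that $\varphi$ holds in an arbitrary model with at most $k$ worlds. By item 1, each of the incompatible formulas $\chi_j$ holds somewhere. Hence $W=\{w_j\mid j\in J\}$, with $\chi_j$ true exactly at $w_j$ and $\varphi$ true at $w_0$. Moreover, $\{w_0\}\notin\mathcal N(w_0)$, while $\{w_0,w_j\}\in\mathcal N(w_0)$ for $j\neq0$.

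So, for $j\ne0$, an element $d\in\Delta_{w_0}$ is in $D_j$ at $w_0$ iff $w_j\in[\![G]\!]_d$. For a position $c\in\{0,1\}^{2m}$, put $\mathsf{code}(c)=\{w_{(l,c_l)}\mid l\le2m\}$. By item 2, an element at position $c$ is in $Y_t$ at $w_0$ iff
$$\{w_t\}\cup\mathsf{code}(c)\in\mathcal N(w_0).$$
Its tile thus depends only on its position, and items 3 and 4 yield a tiling.

Conversely, let $\tau$ be a tiling. Use the worlds $w_j$, with $\chi_j$ true at $w_j$, and the torus as constant domain, with its natural positions and roles. Put $[\![G]\!]_c=\{w_t\mid t\in T\}\cup\mathsf{code}(c)$. Let $\mathcal N(w_0)$ consist of the supersets of the sets $\{w_0,w_j\}$, for $j\ne0$, and $\{w_{\tau(c)}\}\cup\mathsf{code}(c)$. Distinct codes are incomparable, so $c$ is in $Y_t$ at $w_0$ iff $t=\tau(c)$. This is a constant domain $\mathbf{MN}$-model of $\varphi$, which proves hardness for the four logics without $\mathbf C$.

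For $\mathbf C$ and $\mathbf{CN}$, replace each $\Box$ in $\varphi$ by $\neg\Box$. As no boxes are nested, complementing the neighbourhood family at the satisfying world turns a model of the new formula into a model of $\varphi$, and so yields a tiling.

In the other direction, take the model just built and replace $\mathcal N(w_0)$ by $(2^W\setminus\mathcal N(w_0))\cup\{W\}$. This is a downward closed family with $W$ added, hence closed under intersection. No expression under a box has truth set $W$, so we obtain a constant domain $\mathbf{CN}$-model of the new formula. ∎

## 6. Discussion and Future Work

We have determined the worst-case number of worlds in smallest finite models across the classical cube. On varying domains, except for $\mathbf{MC}$ and $\mathbf{MCN}$, the bounds of Table 1 are already attained by essentially propositional formulas. The constructions show why: a world can distinguish two objects simply by omitting one of them. On constant domains, objects must be distinguished through the concepts they belong to. Telling $2^m$ objects apart takes $m$ worlds, and a formula of size $O(m)$ can impose this task $m$ times in $\mathbf E$ and $m^2$ times in $\mathbf M$.

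Several questions remain. Our tight bounds refer to the number of distinct subexpressions. The upper bounds also hold for formula length, but the lower bounds exploit shared subexpressions, so the exact orders for length may be smaller. We have also not treated individual names, or the further conditions $\mathbf T$, $\mathbf D$, $\mathbf P$ and $\mathbf Q$ of [9]. The logic $\mathbf{MD}$ is a natural next case. It requires any two neighbourhoods of a world to intersect, which omitting objects cannot achieve, so its varying domain bound may well be cubic.
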